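# Possibilistic Answer Set Programming with Conflicts: An Existence Theorem and Its Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

In the semantics of Bauters et al. (2010), a weighted program constrains a possibility distribution, and 'not $a$' holds to the degree that $a$ is not certain. When rules can contradict each other, there may be no normalised (consistent) answer set. Giving up the weakest rules is circular, because the strength of a rule depends on what is concluded. We prove that this circle can always be closed. For every finite propositional program and every order-based repair policy, some normalised distribution is an answer set of the program as repaired according to the strengths it induces, provided that ties may be settled by a possibility distribution over repairs. For the standard policies, finding such a distribution is PPAD-complete for programs over literals and $\mathrm{PPAD}^{\mathrm{NP}}$-complete for programs over clauses or formulas. The lower bounds hold for every semantics that satisfies three weak coherence conditions, even when all weights are 1.

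## 1 Introduction

Answer set programming (ASP) draws conclusions from the absence of information (Gelfond and Lifschitz, 1988). Possibilistic logic draws conclusions from uncertain information, and it tolerates contradictions by letting more certain statements prevail (Dubois et al., 1994). Possibilistic ASP (PASP) aims to do both.

Bauters et al. (2010) made negation-as-failure sensitive to certainty by reading rules as constraints on a possibility distribution. They name the handling of inconsistency as a frequent purpose of such combinations, but their rules only have atoms as heads and so never contradict each other. Their later extension to classical negation and clauses bases its reasoning tasks on consistent answer sets (Bauters et al., 2015), and these need not exist. Consider the program $P_1$, which adds a fourth rule to their running example:

$$\begin{aligned}
\mathbf{1:}\ & concertBooked \leftarrow\\
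\mathbf{1:}\ & longDrive \leftarrow concertBooked,\ not\ canceled\\
\mathbf{0.2:}\ & canceled \leftarrow\\
\mathbf{0.6:}\ & \neg canceled \leftarrow
\end{aligned}$$

A better source now denies the rumour. In the only answer set, every formula is certain to degree at least $0.2$. The remedy here is plainly to give up the third rule. Now consider $P_2$:

$$\mathbf{1:}\ a \leftarrow not\ a \qquad\qquad \mathbf{0.7:}\ \neg a \leftarrow$$

If we give up the fact, $a$ has certainty $0.5$, so the first rule applies with strength $0.5$ and was the weaker one. If we give up the first rule, $a$ has certainty $0$, so that rule applies with strength $1$ and was the stronger one. Each repair undermines itself.

In this paper we show that a self-supporting repair always exists if one may be possibilistically uncertain about how to break ties. We call the result a *reconciled answer set*. Every normalised answer set is reconciled, and nothing changes for the programs of Bauters et al. (2010). We also determine the cost of finding one. For the two standard policies of Section 4 it is as follows.

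| Rules over | Some answer set, possibly inconsistent | Some reconciled answer set |
|---|---|---|
| atoms | in FP | in FP |
| literals | in FP | PPAD-complete |
| clauses or formulas | in $\mathrm{FP}^{\mathrm{NP}}$ | $\mathrm{PPAD}^{\mathrm{NP}}$-complete |

The hardness does not come from our definition. It holds for every semantics that returns a normalised distribution, believes no literal without support, and applies undisputed rules of full strength. With this reading of 'not', staying consistent is thus at least as hard as finding a Brouwer fixpoint.

Section 2 gives the background, and Section 3 studies answer sets without the normalisation requirement. Section 4 defines reconciled answer sets, Section 5 proves that they exist, and Section 6 proves the lower bounds. We end with related work and conclusions.

## 2 Preliminaries

### 2.1 Possibilistic Logic

A *possibility distribution* $\pi$ maps the interpretations $\omega$ of a finite set of atoms to $[0,1]$. It induces

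$$\Pi(\varphi)=\max\{\pi(\omega)\mid\omega\models\varphi\},\qquad N(\varphi)=1-\Pi(\neg\varphi).$$

Throughout, $\max\emptyset=0$ and $\min\emptyset=1$. A distribution is *normalised* if it takes the value 1. In that case $\min(N(\varphi),N(\neg\varphi))=0$ for all $\varphi$. *Least specific* means pointwise greatest.

### 2.2 Possibilistic ASP

A *program* $P$ is a set of $d\ge1$ rules $r$ of the form

$$w_r:\ \varphi_r\leftarrow\psi_1,\dots,\psi_k,\ not\ \chi_1,\dots,not\ \chi_l,$$

with propositional formulas and a rational weight $w_r\in[0,1]$. A program is *normal* if all these formulas are atoms, *extended* if they are literals, and *clausal* if they are clauses. Its *scale* is

$$W=\{0,\tfrac12,1\}\cup\{w_r,\,1-w_r\mid r\in P\}.$$

The *strength* of $r$ under $\pi$ is

$$s_\pi(r)=\min\big(w_r,\ \min_iN(\psi_i),\ \min_j\Pi(\neg\chi_j)\big),$$

and $r$ is *active* if its strength is positive. A set of rules is *consistent* if their heads are jointly satisfiable.

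**Definition 1.** A distribution $\pi$, with possibility measure $\Pi$, is an *answer set* of $P$ if it is the least specific distribution whose necessity measure $N'$ satisfies, for every rule,

$$N'(\varphi_r)\ge\min\big(w_r,\ \min_iN'(\psi_i),\ \min_j\Pi(\neg\chi_j)\big).\tag{1}$$

For normal programs this is Definition 5 of Bauters et al. (2010), with their guess replaced by the value it is required to have.

### 2.3 Total Search Problems

An instance of End-of-Line consists of circuits $\mathit{Succ},\mathit{Pred}:\{0,1\}^n\to\{0,1\}^n$. There is an arc $u\to v$ when $u\ne v$, $\mathit{Succ}(u)=v$ and $\mathit{Pred}(v)=u$. Given that $0^n$ has an outgoing arc and no incoming arc, the task is to find another vertex with exactly one arc.

PPAD consists of the search problems that reduce to End-of-Line in polynomial time (Papadimitriou, 1994). In its relativisation $\mathrm{PPAD}^{\mathrm{NP}}$, reductions may use a SAT oracle, and the circuits may contain *SAT gates*, which decide whether their input encodes a satisfiable formula. FP and $\mathrm{FP}^{\mathrm{NP}}$ denote polynomial time without and with that oracle.

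We use one standard result (Papadimitriou, 1994; Etessami and Yannakakis, 2010). Here $\|\cdot\|$ is the maximum norm.

**Fact 1.** *Let $F:[0,1]^d\to[0,1]^d$ be $\lambda$-Lipschitz and computable in polynomial time on rational points, with $\lambda$ and $\delta>0$ given in binary. Finding $s$ with $\|F(s)-s\|\le\delta$ reduces to End-of-Line.*

The reduction follows the path of Sperner's lemma and uses $F$ only to colour the corners of a simplex. If $F$ is computed with a SAT oracle, it therefore yields circuits with SAT gates.

## 3 Answer sets without normalisation

A *min–max expression* is built from variables and the constants $0,\frac12,1$ using $\min$, $\max$ and $c\mapsto1-c$. A *rescaling* is a non-decreasing map $h:[0,1]\to[0,1]$ with $h(1)=1$ and $h(1-c)=1-h(c)$. We write $c\preceq c'$ if $c$ lies between $\frac12$ and $c'$.

Each of the three operations is 1-Lipschitz, commutes with rescalings, and is monotone for $\preceq$. By induction, every min–max expression has these properties.

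For $x\in[0,1]^P$, the least specific distribution with $N(\varphi_r)\ge x_r$ for all $r$ is

$$\pi_x(\omega)=1-\max\{x_r\mid\omega\not\models\varphi_r\}.$$

Its necessity measure is the min–max expression

$$N_x(\psi)=\min_{\omega\not\models\psi}\ \max\{x_r\mid\omega\not\models\varphi_r\}.$$

Hence, for $c>0$,

$$N_x(\psi)\ge c\iff\{\varphi_r\mid x_r\ge c\}\models\psi.\tag{2}$$

Given $u\in[0,1]^P$, put $x^0=0$ and

$$x^{t+1}_r=\min\big(w_r,\ \min_iN_{x^t}(\psi_i),\ \min_j(1-N_u(\chi_j))\big).\tag{3}$$

By (2), for each $c>0$ the set $\{r\mid x^t_r\ge c\}$ grows by a monotone rule that does not involve the other levels. So $\Gamma_w(u):=x^d$ is the least fixpoint of (3). Its entries are min–max expressions in $w$ and $u$.

**Lemma 1.** *The answer sets of $P$ are the distributions $\pi_x$ with $x=\Gamma_w(x)$, and such an $x$ is the vector of strengths under $\pi_x$. If $h$ is a rescaling, then $h\circ x=\Gamma_{h\circ w}(h\circ x)$.*

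*Proof.* Fix $\pi$ and run (3) with $\Pi(\neg\chi_j)$ in place of $1-N_u(\chi_j)$. Let $x$ be the limit. Then $\pi_x$ satisfies (1). By induction on $t$, every solution of (1) is at most $\pi_{x^t}$. Thus $\pi$ is an answer set iff $\pi=\pi_x$, which gives the first sentence. The second holds because $h$ commutes with min–max expressions. ∎

**Proposition 1.** *For every weight vector $w$, the map $\Gamma_w$ has a fixpoint $\sigma(w)$ such that $\|\sigma(w)-\sigma(w')\|\le\|w-w'\|$. It can be computed in $\mathrm{FP}^{\mathrm{NP}}$, and in FP for extended programs.*

*Proof.* Iterate $\Gamma_w$ from the vector with all entries $\frac12$. This vector is $\preceq$-least, so the sequence is $\preceq$-increasing. Its entries lie in $W$, so each changes at most $d+1$ times. Let $\sigma(w)$ be the iterate number $d(d+1)$. It is a fixpoint and a min–max expression in $w$. By (2), each step needs polynomially many entailment tests, and these are easy for literals. ∎

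## 4 Reconciled answer sets

The classical treatments of an inconsistent weighted base go through its formulas from strongest to weakest. We allow any treatment of this kind.

**Definition 2.** A *policy* $\rho$ maps each listing (linear order) of the rules of a program to a consistent set of rules that contains the longest consistent prefix of the listing. A *repair for $\pi$* is a set $\rho(L)$, where $L$ is a listing along which $s_\pi$ does not increase.

The *prefix policy* stops at the first contradiction, as in possibilistic logic. The *greedy policy* skips any rule that contradicts the rules kept so far, and continues. Its repairs are the preferred subtheories of Brewka (1989). Both policies are in $\mathrm{FP}^{\mathrm{NP}}$, and in FP for extended programs.

If all strengths differ, there is exactly one repair. Otherwise we may be uncertain which repair is right. We express this by a possibility distribution $\mu$ over repairs, and we trust a rule only to the degree that it is necessarily kept:

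$$w^\mu_r=\min\big(w_r,\ 1-\max\{\mu(S)\mid r\notin S\}\big).\tag{4}$$

**Definition 3.** A distribution $\pi$ is a *reconciled answer set* of $P$ if there is a normalised distribution $\mu$ over the repairs for $\pi$ such that $\pi$ is an answer set of $P$ with the weights $w^\mu$.

The strengths that determine the repairs always use the original weights $w$.

**Example 1.** In $P_1$, every repair keeps the fourth rule and drops the third. Then $N(canceled)=0$, so the second rule has strength 1 and is kept. Under any policy, the unique reconciled answer set is given by $\{concertBooked^1,\ longDrive^1,\ \neg canceled^{0.6}\}$.

**Example 2.** Call the rules of $P_2$ $r_1$ and $r_2$, and let $c=N(a)$. Their strengths are $1-c$ and $0.7$. If $c<0.3$, the only repair is $\{r_1\}$, which forces $c=0.5$. If $c>0.3$, the only repair is $\{r_2\}$, which forces $c=0$. Hence $c=0.3$. This value is attained with $\mu(\{r_1\})=1$ and $\mu(\{r_2\})=0.7$. So Definition 3 could not insist on a single repair without losing existence.

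**Proposition 2.** *Under any policy, a reconciled answer set $\pi$ has the following properties.*

1. *It is normalised.*
2. *If $N(\psi)>0$, then $\psi$ follows from the heads of a consistent set of active rules.*
3. *If the rules at least as strong as $r$ form a consistent set, then $N(\varphi_r)\ge s_\pi(r)$. Under the greedy policy it suffices that no consistent set of such rules entails $\neg\varphi_r$.*

*Proof.* Write $\pi=\pi_x$ with $x=\Gamma_{w^\mu}(x)$, and choose $S$ with $\mu(S)=1$. Then $x$ vanishes outside $S$, so any model of the heads of $S$ has possibility 1. Also $x\le s_\pi$, so (2) gives the second claim. Under either hypothesis of the third claim, $r$ belongs to every repair. Then $w^\mu_r=w_r$ and (1) applies. ∎

Under the greedy policy, a conflict therefore does not suppress unrelated weaker rules. The semantics also extends the original one.

**Proposition 3.** *The normalised answer sets of $P$ are exactly the reconciled answer sets whose active rules form a consistent set. For normal programs, answer sets and reconciled answer sets coincide.*

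*Proof.* Suppose $w'\le w$ differs from $w$ only on rules that are inactive under $\pi$. We claim that $\pi$ is an answer set for $w$ iff it is one for $w'$. If it is one for $w$, the entries of these rules stay 0 throughout (3), so both weight vectors give the same iterates. If it is one for $w'$, it is the greatest solution of the weaker constraints, and it also satisfies the stronger ones. This proves the claim.

If the active rules are consistent, every repair contains them, so the claim applies to $w'=w^\mu$ for every $\mu$. The active rules of a normalised answer set are consistent, because an interpretation of possibility 1 satisfies their heads. With Proposition 2(1), this gives the first statement. In a normal program every set of rules is consistent, which gives the second. ∎

## 5 Existence

Repairs change abruptly when two strengths cross. We smooth this dependence and take an approximate fixpoint. A rescaling then turns near-ties into exact ties, which removes the error entirely.

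**Theorem 1.** *Under every policy, every program has a reconciled answer set in which $\pi$ and $\mu$ take their values in $W$, and $\mu$ is positive on at most $d+1$ repairs.*

*If the policy is in $\mathrm{FP}^{\mathrm{NP}}$, finding one is in $\mathrm{PPAD}^{\mathrm{NP}}$. For extended programs and a policy in FP, it is in PPAD.*

A solution is presented as a vector $x$ with $\pi=\pi_x$, together with the listings and the values of $\mu$.

*Proof.* Let $\Delta$ be the least distance between two elements of $W$, and let $\delta=\Delta/(6d+3)$.

*Smoothing.* For $s\in[0,1]^P$ and $t\in[0,1)$, let $L(s,t)$ list the rules by non-increasing $\lfloor s_r/\delta+t\rfloor$, breaking ties in a fixed way. Let $p_s(S)$ be the measure of the set of $t$ with $\rho(L(s,t))=S$, and put

$$\mu_s(S)=\min\big(1,\ (d+1)\,p_s(S)\big).$$

As $t$ varies, each rounded entry changes at most once. So at most $d+1$ sets $S$ occur, and $\mu_s$ is normalised. The rounded vectors of $s$ and $s'$ differ on a set of $t$ of measure at most $d\|s-s'\|/\delta$. Hence $\mu_s(S)$ is Lipschitz in $s$ with constant $d(d+1)/\delta$.

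Let $x(s)=\sigma(w^{\mu_s})$, and let $F(s)$ be the vector of strengths under $\pi_{x(s)}$, taken with the original weights. By Proposition 1, $F$ has the same Lipschitz constant. By Brouwer's theorem there is an $s$ with $\|F(s)-s\|\le\delta$. Fix any such $s$, and write $F_r$ for $F(s)_r$. If $q$ precedes $r$ in some $L(s,t)$, then $s_q>s_r-\delta$, and so

$$F_q>F_r-3\delta.\tag{5}$$

*Rescaling.* Let $c<c'$ be consecutive elements of $W$ with $c\ge\frac12$. The numbers $F_r$ and $1-F_r$ cut $[c,c']$ into at most $2d+1$ intervals. The longest has length at least $3\delta$; let $\theta$ be its midpoint. Put $h=c$ on $[c,\theta)$ and $h=c'$ on $[\theta,c']$. Do this for all such pairs, and extend $h$ below $\frac12$ by $h(1-c)=1-h(c)$.

Then $h$ is a rescaling onto $W$ that fixes $W$. Each of its jumps is the centre of an open interval of length at least $3\delta$ that contains no $F_r$. So $h(F_q)<h(F_r)$ implies $F_r-F_q\ge3\delta$. By (5), $h\circ F(s)$ does not increase along any $L(s,t)$.

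Put $\pi=\pi_{h\circ x(s)}$ and $\mu=h\circ\mu_s$. Since $h$ fixes the weights and commutes with min–max expressions, we have

$$s_\pi=h\circ F(s),\qquad w^\mu=h\circ w^{\mu_s}.$$

By the first equation, every $\rho(L(s,t))$ is a repair for $\pi$. The distribution $\mu$ is normalised and vanishes on all other sets. By the second equation and Lemma 1, $\pi$ is an answer set for $w^\mu$. So $\pi$ is reconciled.

*Complexity.* On rational $s$, we compute $F(s)$ exactly with at most $d+1$ calls of the policy and one application of Proposition 1. The rescaling takes polynomial time once $F(s)$ is known. Fact 1 gives both bounds. ∎

When all weights are 1, a rule is a default in the sense of Reiter (1980), and $\Gamma_w$ acts on 0/1 vectors as his operator. Theorem 1 then gives every finite default theory a normalised solution with only the degrees $0,\frac12,1$. By Proposition 3, its consistent extensions are among the solutions.

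No fixpoint theorem is needed if either conflicts or negation-as-failure are absent. Propositions 1 and 3 cover the first case, and the next result covers the second.

**Proposition 4.** *For programs without 'not' and the greedy policy, a reconciled answer set can be found in $\mathrm{FP}^{\mathrm{NP}}$, and in FP for extended programs.*

*Proof.* Start with $x=0$. Repeatedly append to the listing an unlisted rule $r$ of greatest strength $c$ under $\pi_x$. If $r$ is consistent with the rules kept so far, keep it and set $x_r=c$.

By (2), this step changes no strength that is at least $c$, and lifts no other strength above $c$. So the chosen values do not increase, and they are the final strengths. The kept set $S$ is therefore a repair. The final $x$ is a fixpoint of (3) for the rules of $S$, and by induction it never exceeds the least fixpoint. Take $\mu$ concentrated on $S$. ∎

## 6 Lower bounds for all coherent semantics

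One may prefer to resolve conflicts differently from Definition 3. We now show that this does not avoid the hardness. Strengths and activity are still evaluated in the distribution that is returned.

**Definition 4.** A distribution $\pi$ is *coherent with $P$* if the following hold.

- **(C1)** $\pi$ is normalised.
- **(C2)** Every literal $\ell$ with $N(\ell)>0$ follows from the heads of a consistent set of active rules.
- **(C3)** If the rules of strength 1 form a consistent set, then $N(\varphi_r)=1$ for every rule $r$ of strength 1 that lies in no minimal inconsistent set of active rules.

These conditions never require a disputed rule, or a rule of strength below 1, to be applied. They hold whenever $\pi$ arises from the base $\{(\varphi_r,s_\pi(r))\mid r\text{ active}\}$ by cutting at its inconsistency level, by keeping only the formulas that are in no conflict, or by choosing a maximal consistent subbase. By Proposition 2, they also hold for reconciled answer sets.

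**Theorem 2.** *Consider the task of reporting, for some distribution coherent with a given program, which literals have necessity 0 and which have necessity 1. This task is PPAD-hard for extended programs and $\mathrm{PPAD}^{\mathrm{NP}}$-hard for clausal programs, even if all weights are 1.*

Together with Theorem 1, this gives the exact complexity.

**Corollary 1.** *Finding a reconciled answer set is PPAD-complete for extended programs under any policy in FP. It is $\mathrm{PPAD}^{\mathrm{NP}}$-complete for clausal programs, and for arbitrary programs, under any policy in $\mathrm{FP}^{\mathrm{NP}}$.*

The key to Theorem 2 is that normalisation acts as the PURIFY gate of Deligkas et al. (2022).

### 6.1 From Networks to Programs

A *network* is a finite set of wires, each the output of exactly one gate, with cycles allowed. The gates are constants, NOT, AND, OR, SAT gates, and *purifiers*, which have one input and two outputs. The values 0 and 1 are called *pure*. A *solution* gives each wire a value in $[0,1]$ such that:

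- every gate other than a purifier is correct when all its inputs are pure;
- AND outputs 0 if some input is 0, and OR outputs 1 if some input is 1;
- a purifier copies a pure input to both outputs, and always has at least one pure output.

**Lemma 2.** *From a network one can construct in polynomial time a clausal program with weights 1 and an atom for each wire, such that $a\mapsto N(a)$ is a solution for every coherent $\pi$. Without SAT gates, the program is extended.*

*Proof.* Use the following rules.

- The constant 1 is a fact, and the constant 0 has no rule.
- NOT is $b\leftarrow not\ a$. AND is $c\leftarrow a,b$. OR is $c\leftarrow a$ together with $c\leftarrow b$.
- A purifier with input $a$ and outputs $b,c$ uses a fresh atom $p$:
$$p\leftarrow a\qquad\neg p\leftarrow not\ a\qquad b\leftarrow p\qquad c\leftarrow not\ \neg p.$$
- For a SAT gate with inputs $a_i$, Cook's theorem gives a CNF $\Phi(y,t)$ over fresh atoms that is satisfiable in $t$ exactly when $y$ encodes a satisfiable formula. Take a fresh wire $b$ and the rules
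$$C\vee b\leftarrow\qquad y_i\vee b\leftarrow a_i\qquad\neg y_i\vee b\leftarrow not\ a_i$$
for all clauses $C$ of $\Phi$ and all $i$. The output of the gate is the NOT of $b$.

Making all wires true satisfies every head except the heads $p$ and $\neg p$ of the purifiers. So the minimal inconsistent sets are exactly the pairs of rules with these heads. Such a pair has strengths $N(a)$ and $1-N(a)$. If one member has strength 1, the other is inactive. Hence the rules of strength 1 are consistent, and by (C3) each of them has a head of necessity 1.

A consistent set of clauses does not entail a literal that does not occur in it. So by (C2), a literal that occurs in no active head has necessity 0.

These two facts give the conditions for constants, NOT, AND and OR, and show that purifiers copy pure inputs. By (C1), $N(p)=0$ or $N(\neg p)=0$. In the first case $N(b)=0$, and in the second $N(c)=1$. So every purifier has a pure output.

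Finally, let a SAT gate have pure inputs. The active rules among those displayed for it then have strength 1. If the encoded formula is unsatisfiable, their heads entail $b$, so $N(b)=1$. Otherwise their heads have a model in which $b$ is false. No other head mentions their atoms, so no consistent set of active rules entails $b$, and $N(b)=0$. ∎

It remains to show that solving networks is hard. Without SAT gates this is the theorem of Deligkas et al. (2022). Since we need SAT gates, we give a full proof. It adapts the path embedding of Hirsch et al. (1989) and Rubinstein (2018), and the sampling argument of Deligkas et al.

### 6.2 From End-of-Line to a Vector Field

Fix an End-of-Line instance, possibly with SAT gates. Put

$$m=2n+2,\qquad B=[-1,2]^{m-1}\times[-1,\tfrac12],$$
$$\kappa=\frac1{8m},\qquad\eta=\frac1{12},\qquad\gamma=\frac{\kappa\eta}{4m}.$$

Below, $|\cdot|$ is the Euclidean norm. Call $z\in B$ *stationary* for $f:B\to\mathbb R^m$ if, for every coordinate $k$, we have $f_k(z)\le\gamma$ unless $z_k$ is maximal, and $f_k(z)\ge-\gamma$ unless $z_k$ is minimal.

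**Lemma 3.** *There is a field $f$ on $B$, Lipschitz with an absolute constant $\Lambda$, such that rounding any stationary point yields a solution of the instance. It can be approximated to within $\gamma/2$ in polynomial time using $\mathit{Succ}$ and $\mathit{Pred}$.*

*Proof.* Replace each arc $u\to v$ by a path in $\{0,1\}^{2n+1}$. Starting from $(u,u,0)$, change the second block into $v$ bit by bit from the left, flip the last bit, change the first block into $v$ in the same way, and flip the last bit back. An inner vertex determines its arc: through its first block if its last bit is 0, and through its second block otherwise. So these paths are internally disjoint, and the arcs at a vertex can be found with $\mathit{Succ}$ and $\mathit{Pred}$.

Append an $m$-th coordinate 0 to all vertices, and add an arc from $(0,\dots,0,1)$ to the origin. Call a vertex with $v_m=0$ an *end* if it has exactly one arc. The ends are the vertices $(u,u,0,0)$ for solutions $u$, and the path neighbour of an end has two arcs.

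For a vertex with $v_m=0$, the *cell* $Q_v$ consists of the $z\in B$ such that each $z_k$ equals $\frac12$ or lies on the same side of $\frac12$ as $v_k$. Write $y_k=|z_k-\frac12|$. Let $o=(0,\dots,0,\frac12)$ and $e(z)=\kappa(o-z)$, so that $|e|\le\frac14$.

*Definition of $f$.* If $v$ has no arc, put $f=e$ on $Q_v$.

If $v$ has two arcs, they run in different directions $i$ and $j$. Join their midpoints by the quarter circle in $Q_v$ on which $y_i^2+y_j^2=\frac14$ and all other $y_k$ equal $\frac12$. Orient it like the path. The distance $D$ from $z\in Q_v$ to this curve satisfies

$$D^2=\Big(\sqrt{y_i^2+y_j^2}-\tfrac12\Big)^2+\sum_{k\ne i,j}\big(y_k-\tfrac12\big)^2.$$

Where $D\le3\eta=\frac14$, let $\iota$ be the vector from $z$ to the nearest point of the curve, and $\tau$ the unit tangent at that point. Then $|\iota|=D$ and $\iota\perp\tau$. Put

$$f=\begin{cases}
(1-2D/\eta)\,\tau+\iota & D\le\eta\\
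-\tau+(2-D/\eta)\,\iota+(D/\eta-1)\,e & \eta\le D\le2\eta\\
-(3-D/\eta)\,\tau+e & 2\eta\le D\le3\eta\\
e & D\ge3\eta.
\end{cases}$$

If $v$ is an end, put $f(z)=e(z)+(f-e)(\bar z)$, where $\bar z$ is the projection of $z$ onto the face that $Q_v$ shares with the cell of its path neighbour.

*Continuity.* At a point of $Q_v$ with $y_k=0$, the field can differ from $e$ only if $v$ has an arc in direction $k$ and no other $y_l$ vanishes. There the adjacent cells agree. For ends this holds by construction. Otherwise, in both cells the nearest point is the midpoint of the shared arc and $\tau$ is its direction. Where $D\le\frac14$ we have $y_i^2+y_j^2\ge\frac1{16}$, so $\tau$ and $\iota$ have derivatives bounded by an absolute constant. Hence $f$ is Lipschitz on $B$ as claimed, and the formulas allow it to be approximated in polynomial time.

*Stationary points.* Suppose that $z\in Q_v$ is stationary and $v$ is not an end. We derive a contradiction.

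On every face of $B$ other than the top face $z_m=\frac12$, we have $f=e$, with an inward component of at least $\kappa>\gamma$. So $z$ lies on none of these faces. Thus $|f_k(z)|\le\gamma$ for $k<m$, and $f_m(z)\ge-\gamma$.

If $v$ is not the origin, some $z_k\ge\frac12$ with $k<m$, and so $f(z)\ne e(z)$. Hence $v$ has two arcs and $D<\frac14$. Neither arc has direction $m$, so $\tau_m=0$ and $y_m>\frac14$.

Suppose that $z$ is on the top face. Then $v$ is the origin, $D=|o-z|$, and the first $m-1$ components of $f$ are those of $\lambda(o-z)$ for some $\lambda\ge\kappa$. So $D\le\gamma\sqrt m/\kappa\le\eta/4$. But then $f_m=-(1-2D/\eta)\le-\frac12$, a contradiction.

So $z$ is not on the top face, and $|f(z)|\le\gamma\sqrt m<\kappa\eta$. Each remaining case contradicts this bound.

- If $D\le\eta$, then $|f|^2=(1-2D/\eta)^2+D^2\ge(\eta/4)^2$.
- If $\eta\le D\le2\eta$, then $|f|\ge1-2\eta-\frac14>\frac12$.
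- If $D\ge2\eta$ and $v$ is not the origin, then $f_m=e_m>\kappa/4$.
- If $D\ge2\eta$ and $v$ is the origin, let $c$ be the centre of the circle and $j$ the direction of the outgoing arc. Where $\tau$ is defined it is orthogonal to $z-c$, so $\langle\tau,o-z\rangle=\langle\tau,o-c\rangle=-\tau_j/2\le0$. Hence $|f|\ge|e|\ge\kappa D\ge2\kappa\eta$.

Every cell that contains a stationary point therefore belongs to an end. ∎

### 6.3 From the Field to a Network

*Proof of Theorem 2.* Divide each side of $B$ into $M\ge2$ equal steps, where $M$ is polynomial in $m$ and $3\Lambda\sqrt m/M\le\gamma/2$. Give each grid point $m$ binary labels. Label $k$ is 1 if $z_k$ is minimal and 0 if $z_k$ is maximal. Otherwise it is 1 exactly when the computed approximation of $f_k(z)$ is non-negative. The labels are computed by a polynomial-size circuit, which has SAT gates only if the instance does.

Put $b=mM$ and $K=(M+1)(b+1)$. Take wires $a_{k,l}$ for $1\le k\le m$ and $1\le l\le M$. A pure assignment to them denotes the grid point whose $k$-th index is the number of ones in row $k$. The network has three stages.

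1. Feed each $a_{k,l}$ into a binary tree of purifiers with $K$ leaves. The $j$-th leaves of all trees form the $j$-th *sample*.
2. Apply a copy of the labelling circuit to each sample.
3. Let $a_{k,l}$ be the output of an AND/OR circuit that tests whether at least $l(b+1)$ samples have $k$-th label 1.

Consider any solution. Each tree has at most one impure leaf, and it copies a pure root to all its leaves. So all but at most $b$ samples are pure, and these receive their correct labels. Let $n_k$ be the number of pure samples with $k$-th label 1.

By induction on an AND/OR circuit, its output is 1 if it evaluates to 1 with impure inputs read as 0. Likewise, its output is 0 if it evaluates to 0 with impure inputs read as 1. Therefore

$$a_{k,l}=1\ \text{ if }\ l(b+1)\le n_k,\qquad a_{k,l}=0\ \text{ if }\ l(b+1)>n_k+b.$$

So each row has at most one impure wire, and the pure samples differ by at most one step in each coordinate.

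If all pure samples had $k$-th label 1, then $n_k\ge K-b>M(b+1)$ and row $k$ would consist of ones. Their $k$-th coordinate would be maximal, which forces label 0. If all had $k$-th label 0, row $k$ would consist of zeros, which forces label 1. So both labels occur for every $k$.

Form a point $z$ by taking each coordinate from a pure sample, choosing an extreme value whenever one occurs. Then $|f(z)-f(z')|\le\gamma/2$ for every pure sample $z'$. If $z_k$ is not maximal, no pure sample has a maximal $k$-th coordinate. A sample with label 0 then has $f_k(z')\le\gamma/2$, so $f_k(z)\le\gamma$. Symmetrically, $f_k(z)\ge-\gamma$ if $z_k$ is not minimal.

Thus $z$ is stationary, and Lemma 3 turns it into a solution of the End-of-Line instance. This decoding only uses which wires are 0 and which are 1. Lemma 2 completes the proof. ∎

## 7 Related Work

The closest work is that of Bauters et al. (2010, 2015). The later paper adds classical negation and clauses, under the name weak disjunction, and classifies decision problems about consistent answer sets. Nicolas et al. (2006) and Nieves et al. (2013) restore consistency by cutting off the least certain information, under a semantics in which 'not' ignores degrees. Bauters et al. (2014) also use a possibility distribution over subprograms. Theirs is fixed by the weights, whereas our $\mu$ depends on the answer set it produces.

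The repair policies come from work on inconsistent bases (Brewka, 1989; Benferhat et al., 1993; Dubois et al., 1994), where priorities are given in advance and existence is immediate. The distribution $\mu$ resembles a possibilistic mixed strategy (Hosni and Marchioni, 2019). Brouwer-type arguments are known to give stable models of fuzzy programs with continuous connectives (Madrid and Ojeda-Aciego, 2012; Cornejo et al., 2018). Theorem 1 differs in that the repair step is discontinuous, the logic is not truth-functional, and the solution lies on a finite scale.

Theorem 2 explains a trade-off in earlier existence results. The stationary extensions of Przymusinska and Przymusinski (1994) may leave both $a$ and $\neg a$ undefined. Reading 'undefined' as $\frac12$, they give up (C1). Proposition 1 is a weighted form of their construction and of the well-founded model (Van Gelder et al., 1991). The extensions of Łukaszewicz (1988) may leave an undisputed default unapplied, and so give up (C3).

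Total search problems higher in the polynomial hierarchy were studied by Kleinberg et al. (2021). We know of no earlier problem in non-monotonic reasoning that is complete for $\mathrm{PPAD}^{\mathrm{NP}}$.

## 8 Conclusions

Graded negation-as-failure can be combined with priority-based conflict resolution for all finite propositional programs, provided that ties are resolved possibilistically. The resulting semantics always gives a normalised distribution and keeps every normalised answer set. For efficiently computable policies it is complete for PPAD over literals and for $\mathrm{PPAD}^{\mathrm{NP}}$ over clauses.

No coherent semantics is easier. None can be computed in polynomial time on extended programs unless $\mathrm{PPAD}\subseteq\mathrm{FP}$. None can be computed on clausal programs in polynomial time with calls to a SAT solver or a normal ASP solver, unless $\mathrm{PPAD}^{\mathrm{NP}}\subseteq\mathrm{FP}^{\mathrm{NP}}$. We have not treated the stronger disjunction of disjunctive ASP, which requires one disjunct to be certain.
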